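# Sparse Approximate Solutions to Linear Systems with Outlying Singular Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a real $m\times n$ matrix with unit columns and singular values $\sigma_1\ge\dots\ge\sigma_n\ge0$, zeros included. Suppose that $\|Ax-b\|_2\le\epsilon$ is solvable, and let $\mathrm{Opt}(\epsilon)$ be the least number of nonzero entries in a solution. Natarajan's bound for the greedy heuristic, like its later improvements, can be made vacuous by a single small singular value. It is shown that, for every $d$ with $\sigma_{n-d}>0$, a deterministic modification of the heuristic finds a solution with at most $(4d+6+8/\sigma_{n-d}^2)\,\mathrm{Opt}(\epsilon)$ nonzero entries. Given the singular value decomposition, it takes $O(n(m+d))$ operations per selected column. For linearly independent columns, this gives the ratio $O(\min\{\|A^+\|_2^2,\|A^+\|_F\})$. A second algorithm, which solves at most $n+1$ convex quadratic programs, also sets aside the $r<n-d$ largest singular values, and uses $O\big((d+\sigma_{r+1}^2/\sigma_{n-d}^2)\,\mathrm{Opt}(\epsilon)+r\big)$ nonzero entries. Unless P = NP, the dependence on $d$ cannot be confined to an additive polynomial term.

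## 1. Introduction

Natarajan (1995) proved that finding the sparsest $x$ with $\|Ax-b\|_2\le\epsilon$ is NP-hard. For the greedy heuristic, he bounded the number of selected columns by

$$\left\lceil 18\,\mathrm{Opt}(\epsilon/2)\,\|A^+\|_2^2\,\ln(\|b\|_2/\epsilon)\right\rceil, \tag{1}$$

where $A$ has unit columns and $A^+$ is its pseudo-inverse. The bound needs the columns to be linearly independent; see Tropp (2004) and the example in §2. In that case $\|A^+\|_2^2=1/\sigma_n^2$.

Later work replaced $1/\sigma_n^2$ by a restricted condition number $\kappa$, measured on sparse vectors only; see Shalev-Shwartz, Srebro, and Zhang (2010) and Zhang (2011). The best such guarantee that we know of is due to Axiotis and Sviridenko (2021, 2022). With $O(\kappa k)$ nonzero entries, their algorithms match the error of any $k$-sparse vector up to an arbitrarily small additive term. Lin, Mirrokni, and Woodruff (2026) showed, under a form of the Small-Set Expansion Hypothesis, that $\kappa$ cannot be replaced by a smaller power of $\kappa$.

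All these bounds are governed by the worst direction of the matrix. Two nearly parallel columns are enough to destroy them. We show that it also matters *how many* bad directions there are. Our main results are the bounds

$$\Big(4d+6+\frac{8}{\sigma_{n-d}^2}\Big)\mathrm{Opt}(\epsilon)
\qquad\text{and}\qquad
\Big(8d+600\,\frac{\sigma_{r+1}^2}{\sigma_{n-d}^2}\Big)\mathrm{Opt}(\epsilon)+12r. \tag{2}$$

They hold for all integers $d,r\ge0$ with $d+r<n$ and $\sigma_{n-d}>0$, and are attained by the algorithms of §3 and §4, respectively. The $d$ smallest singular values do not appear, and may be zero. There is no logarithm, and the comparison is with the optimum at the same error $\epsilon$.

For independent columns, the first bound gives the ratio $O(\|A^+\|_F)$. It also gives a ratio that is only logarithmic in $1/\det(A^\top A)$. It has a restricted form as well, in which the user supplies a $d$-dimensional subspace of bad directions and the conditioning hypothesis concerns only sparse vectors. At $d=0$ this form has the same order as the bound of Axiotis and Sviridenko. The contribution of this paper is the treatment of $d>0$, alone and together with $r>0$.

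The closest earlier work on outlying singular values is that of Kelner, Koehler, Meka, and Rohatgi (2023, 2024). They bound a different quantity, the number of samples needed for $k$-sparse regression with a Gaussian design. In their first paper, $d$ small eigenvalues of the covariance contribute $k^{O(k)}d$ to the bound, and $r$ large ones contribute $r$. In their second, up to logarithms, $d$ outliers contribute $k^2d$, while the condition number of the remaining spectrum is multiplied by $k^4$. We take from their "iterative peeling" the idea of repeatedly selecting coordinates that are correlated with the bad subspace.

For exact equations, Berman and Karpinski (2001) give a randomized algorithm whose ratio, in our terms, is $O(d/\log d)$ when $\epsilon=0$ and $A$ has nullity $d$. In that case their ratio is better than ours. Additive sparsity bounds for data of low rank appear in Askari, d'Aspremont, and El Ghaoui (2021) and Yi and Li (2026).

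Our first algorithm combines the greedy heuristic with the charging method of Bar-Yehuda and Even (1981) for covering problems. Whenever the greedy step does poorly, the unknown optimal support carries a substantial amount of the leverage of the bad subspace. Charging each column for its leverage then makes progress in place of the greedy step.

We do not prove that the linear dependence on $d$ is optimal, and we have not optimized the constants. When $n>m$, the bounds (2) require $d\ge n-m$. For highly overcomplete matrices, therefore, only the restricted form is useful.

## 2. Hardness

We study the following problem.

*Problem.* The input is a matrix $A\in\mathbb R^{m\times n}$ with nonzero columns $a_1,\dots,a_n$, a vector $b\in\mathbb R^m$, and $\epsilon>0$. A *solution* is a vector $x$ with $\|Ax-b\|_2\le\epsilon$. Find a solution with few nonzero entries.

Rescaling columns does not change the problem. Singular values always refer to the matrix with normalized columns, and are the square roots of the $n$ eigenvalues of its Gram matrix. We assume throughout that a solution exists, which least squares decides. We also assume $\|b\|_2>\epsilon$, since otherwise we return $x=0$. Thus $\mathrm{Opt}(\epsilon)\ge1$. Unmarked norms are Euclidean.

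We begin by showing that small singular values must affect the approximation ratio, even when the rest of the spectrum is almost flat.

**Theorem 1.** *Fix $C\ge1$, an integer $p\ge1$, and $\gamma>0$. Consider rational instances whose nonzero singular values lie in $[1,1+\gamma]$, and let $d$ be the number of zero singular values. Unless P = NP, no polynomial-time algorithm finds a solution with at most $C\,\mathrm{Opt}(\epsilon)+d^p$ nonzero entries on all such instances.*

*Proof.* We reduce from the following problem, which Arora, Babai, Stern, and Sweedyk (1997) proved NP-hard to approximate within any constant factor.

*Minimum Unsatisfied Equations.*
*Instance.* A rational system $Bz=c$.
*Goal.* Find $z$ violating as few equations as possible.

Let $u$ be the optimum. We may assume that $u\ge1$, and that $B$ has $d$ columns, which are independent. Repeat every equation $q$ times to get $B'z=c'$, where $q\ge2$ is the least integer with $q\ge d^p$ and $(1-1/q)^{-1/2}\le1+\gamma$. Let $n$ be the new number of equations, and let $\Pi$ be the orthogonal projector onto the range of $B'$. Put $A=I-\Pi$ and $b=Ac'$.

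Since $\Pi=B'(qB^\top B)^{-1}B'^\top$, we have $\Pi_{ii}\le1/q$. Hence $\|a_i\|^2=1-\Pi_{ii}\in[1-1/q,1]$. After normalization, $d$ singular values are zero and the others lie in $[1,1+\gamma]$. The exact solutions of $Ax=b$ are the vectors $c'-B'z$. Such a vector has $q$ nonzero entries for each original equation that $z$ violates.

Let $Q$ be a common denominator of the entries of $A$ and $b$, and put $\epsilon=Q^{-n-1}/2$. This number has polynomial length. Suppose $b$ is outside the span of some independent columns. The squared distance from $Qb$ to that span is a quotient of two positive integer Gram determinants, and the denominator is at most $Q^{2n}$ by Hadamard's inequality. So the distance from $b$ to the span exceeds $\epsilon$.

It follows that the support of any solution contains the support of an exact solution, which Gaussian elimination finds. Therefore $\mathrm{Opt}(\epsilon)=qu$. An algorithm as in the statement would give a vector $z$ violating at most $Cu+d^p/q\le(C+1)u$ equations. ∎

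For the greedy heuristic, even $d=1$ is fatal. Recall that the heuristic always adds the column that most reduces the least squares residual.

*Example.* Let $N\ge2$, and let $e_0,\dots,e_N$ be the standard basis of $\mathbb R^{N+1}$. Put $b=N^{-1/2}(e_1+\dots+e_N)$ and $\epsilon=1/2$. The columns are $e_1,\dots,e_N$ and

$$a_\pm=\cos\varphi\;e_0\pm\sin\varphi\;b,\qquad \varphi=\arctan(1/N).$$

Then $AA^\top\succeq I$. So exactly one singular value is zero, and $\|A^+\|_2\le1$. Since $b$ is a multiple of $a_+-a_-$, two columns solve the system exactly.

Suppose the heuristic has chosen $t<N$ of the $e_j$ and nothing else. Each remaining $e_j$ has inner product $N^{-1/2}$ with the residual. After projection and normalization, $a_\pm$ have inner products of magnitude at most $\tan\varphi=1/N$. Hence the heuristic keeps choosing the $e_j$ until $1-t/N\le1/4$, and selects at least $3N/4$ columns.

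For large $N$ this contradicts (1). The step that needs independent columns is the inequality $\|Z^+\|_2\le\|A^+\|_2$ in Natarajan's Lemma 2. Moreover, the restricted condition number is at least $N^2/2$ already on vectors with two nonzero entries, so the bounds $O(\kappa k)$ are vacuous here. The algorithm of the next section, with $d=1$, selects at most 36 columns for every $N$.

## 3. The algorithm

From now on the columns have unit length, and $f(x)=\|Ax-b\|^2$. We count exact arithmetic operations and square roots, and regard the singular value decomposition of $A$ as given.

The algorithm receives a subspace $W\subseteq\mathbb R^n$ of dimension $d$. Its analysis uses an inequality of the form

$$\|Az\|^2\ge\mu\,\mathrm{dist}(z,W)^2,\qquad \mu>0. \tag{3}$$

If $W$ is spanned by the last $d$ right singular vectors and $\sigma_{n-d}>0$, then (3) holds for all $z$ with $\mu=\sigma_{n-d}^2$.

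For a set $T$ of indices, let $z_{\bar T}$ be $z$ with its entries in $T$ replaced by zeros. Let $W_T=\{w_{\bar T}:w\in W\}$, and let $P_T$ be the orthogonal projector onto $W_T$. The *leverage* of column $i$ is $\ell_i(T)=(P_T)_{ii}$. It satisfies

$$0\le\ell_i(T)\le1,\qquad \ell_i(T)=0\ \text{ for } i\in T,\qquad \sum_i\ell_i(T)\le d. \tag{4}$$

Each column has an account $q_i$, initially zero. In each round, the algorithm selects one column greedily and credits every account in proportion to the current leverage. A column whose account reaches 1 is selected too, whether or not it reduces the residual.

```
Procedure Charge(T)
    if d > 0 then q_i ← q_i + ℓ_i(T)/d for every i;
    return T ∪ {i : q_i ≥ 1}.

Algorithm Charged Greedy
input: A, b, ε, and a subspace W of dimension d.
Subset Selection Phase:
    T ← ∅;  q ← 0;
    while dist(b, span{a_i : i ∈ T}) > ε do
        choose j ∉ T minimizing dist(b, span{a_i : i ∈ T ∪ {j}});
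        T ← Charge(T) ∪ {j};
    end
Solution Phase:
    return a minimizer of f among the vectors supported on T.
```

The algorithm needs neither $\mu$ nor $\mathrm{Opt}(\epsilon)$. Updating the projections of $b$ and of the columns costs $O(mn)$ per selected column, as in the greedy heuristic.

The leverages are the squared row norms of a matrix whose columns are an orthonormal basis of $W_T$. When $i$ enters $T$, apply a Householder reflection on the right so that row $i$ vanishes outside the first column. Then set its first entry to zero, and normalize the first column, or discard that column if it is zero. This costs $O(nd)$, so the total is $O(n(m+d))$ per selected column.

**Theorem 2.** *Let $k=\mathrm{Opt}(\epsilon)$. Suppose that (3) holds for every $z$ with at most $(4d+5+8/\mu)k$ nonzero entries. Then Algorithm Charged Greedy returns a solution with at most*

$$(4d+6+8/\mu)\,k$$

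*nonzero entries. In particular, for every $0\le d<n$ with $\sigma_{n-d}>0$, taking $W$ to be the span of the last $d$ right singular vectors gives the first bound in (2).*

Fix an optimal solution $x^*$ with support $S$, so that $|S|=k$, and write $\xi_i=|x_i^*|$. With $u_+=\max\{u,0\}$, define

$$\theta(T)=\sum_{i\in S}\ell_i(T),\qquad \omega(T)=(1-\theta(T))_+ .$$

Then

$$1\le\omega(T)^2+2\theta(T). \tag{5}$$

We shall count the rounds by summing (5). Lemma 1 shows that $\omega$ controls the distance from the bad subspace of the unselected part of $x^*$. Lemma 2 bounds the sum of the $\theta$'s. Lemma 3 provides a potential that bounds the sum of the $\omega^2$'s.

**Lemma 1.** *For every $T$,*

$$\mathrm{dist}(x^*_{\bar T},W_T)^2\ge\omega(T)\sum_{i\in S\setminus T}\xi_i^2 .$$

*Also, $\mathrm{dist}(z,W)\ge\mathrm{dist}(z_{\bar T},W_T)$ for every $z$.*

*Proof.* The principal submatrix of $P_T$ on $S$ is positive semidefinite with trace $\theta(T)$. Its largest eigenvalue is therefore at most $\theta(T)$. The vector $v=x^*_{\bar T}$ is supported on $S$, so

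$$\mathrm{dist}(v,W_T)^2=\|v\|^2-v^\top P_Tv\ge(1-\theta(T))\|v\|^2 .$$

The left side is also nonnegative, which proves the first claim. The second follows from $\|z-w\|\ge\|z_{\bar T}-w_{\bar T}\|$. ∎

**Lemma 2.** *Suppose Charge is called on $T_0,\dots,T_{t-1}$, starting from $q=0$, and each of these sets contains the output of the preceding call. Then at most $t$ accounts reach 1, and*

$$\sum_{s<t}\theta(T_s)\le(d+1)k .$$

*Proof.* If $d=0$, all accounts and leverages are zero. Let $d\ge1$. By (4), each call adds at most 1 to $\sum_iq_i$, which proves the first claim. An account grows by at most $1/d$ per call. It stops growing once it reaches 1, because its index then belongs to all later sets. Thus $q_i\le1+1/d$, and

$$\sum_{s<t}\theta(T_s)=d\sum_{i\in S}q_i\le(d+1)k .\qquad∎$$

The next lemma accounts for each entry of $x^*$ at its own scale. Separating the entries by magnitude is an idea used by Zhang (2011).

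**Lemma 3.** *Given $\alpha>0$, there is an increasing function $\Psi:[0,\infty)\to[0,4k/\alpha)$ with the following property. Suppose that $\lambda\ge0$, $\omega\in[0,1]$, $S'\subseteq S$, and*

$$0<g\le\sum_{i\in S'}\big(2\lambda\xi_i-\alpha\omega\xi_i^2\big). \tag{6}$$

*Then $\lambda>0$, and for every $g'\in[0,g]$,*

$$\omega^2(g-g')\le\lambda^2\big(\Psi(g)-\Psi(g')\big). \tag{7}$$

*Proof.* Let $\Phi(u)=\sum_{i\in S}(2u\xi_i-\alpha\xi_i^2)_+$. This function is continuous and piecewise linear. It vanishes up to $u_0=\alpha\min_{i\in S}\xi_i/2>0$, and then increases strictly to infinity. Let $U:[0,\infty)\to[u_0,\infty)$ be its inverse on $[u_0,\infty)$, and put

$$\Psi(g)=\int_0^g\frac{ds}{U(s)^2}.$$

Substituting $s=\Phi(u)$ gives

$$\int_0^\infty\frac{ds}{U(s)^2}=\int_{u_0}^\infty\frac{\Phi'(u)}{u^2}\,du=\sum_{i\in S}\int_{\alpha\xi_i/2}^\infty\frac{2\xi_i}{u^2}\,du=\frac{4k}{\alpha}.$$

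So $\Psi$ has the stated range.

Inequality (6) forces $\lambda>0$. If $\omega=0$, then (7) is trivial. Otherwise (6) gives $g\le\omega\,\Phi(\lambda/\omega)\le\Phi(\lambda/\omega)$, so $U(g)\le\lambda/\omega$. As $U$ is increasing,

$$\Psi(g)-\Psi(g')\ge\frac{g-g'}{U(g)^2}\ge\frac{\omega^2(g-g')}{\lambda^2}.\qquad∎$$

*Proof of Theorem 2.* Number the rounds from 0. Let $T_t$ be the selected set at the start of round $t$. By Lemma 2, $|T_t|\le2t$. Let $x_t$ minimize $f$ among the vectors supported on $T_t$, and put

$$g_t=f(x_t)-f(x^*),\qquad c_t=A^\top(b-Ax_t),\qquad \lambda_t=\|c_t\|_\infty,\qquad\omega_t=\omega(T_t).$$

The vector $c_t$ vanishes on $T_t$.

Let $K=(2d+2+4/\mu)k$, and suppose that more than $\lceil K\rceil$ rounds are executed. For $t\le\lceil K\rceil$ we then have $f(x_t)>\epsilon^2\ge f(x^*)$, so $g_t>0$.

Fix $t\le\lceil K\rceil-1$. The vector $x^*-x_t$ has at most $2K+k$ nonzero entries, so (3) applies to it. Expanding $f$ about $x_t$ and using Lemma 1, we get

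$$g_t=2c_t^\top x^*-\|A(x^*-x_t)\|^2\le\sum_{i\in S\setminus T_t}\big(2\lambda_t\xi_i-\mu\omega_t\xi_i^2\big).$$

This is (6) with $\alpha=\mu$.

Adding the $i$th entry of $c_t$ to the $i$th entry of $x_t$ lowers $f$ by the square of that entry of $c_t$. The greedy choice does at least as well for every $i$, and further columns cannot increase the residual. Hence $g_t-g_{t+1}\ge\lambda_t^2$, and (7) yields

$$\omega_t^2\le\Psi(g_t)-\Psi(g_{t+1}).$$

Now sum (5) over $t=0,\dots,\lceil K\rceil-1$. By Lemmas 2 and 3,

$$\lceil K\rceil<\frac{4k}{\mu}+2(d+1)k=K,$$

which is impossible. So at most $\lceil K\rceil$ rounds are executed, and at most $2\lceil K\rceil\le2K+2k=(4d+6+8/\mu)k$ columns are selected. ∎

Balancing the two terms of the bound leads to a single spectral parameter. Let $h(A)$ be the least positive integer $h$ such that fewer than $h$ singular values are smaller than $h^{-1/2}$. Since $\sigma_1\ge1$, we have $h(A)\le n$.

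**Corollary 1.** *For every $A$, the choice $d=h(A)-1$ gives a solution with at most $(12h(A)+2)\,\mathrm{Opt}(\epsilon)$ nonzero entries. Moreover,*

$$h(A)\le\max\big\{n-\operatorname{rank}A+1,\ \lceil\|A^+\|_2^2\rceil\big\}.$$

*If the columns are independent, then also*

$$h(A)\le\lceil\|A^+\|_F\rceil\qquad\text{and}\qquad h(A)\le\max\Big\{7,\ \Big\lceil\ln\frac1{\det(A^\top A)}\Big\rceil\Big\}.$$

*Proof.* For this $d$ we have $\sigma_{n-d}^2\ge1/h(A)$, and Theorem 2 gives the first assertion.

For each of the three estimates, let $j$ be its right side, and suppose that $j$ singular values are smaller than $j^{-1/2}$. In the first case they must all be zero, although there are fewer than $j$ zeros. In the second case we would have $\|A^+\|_F^2>j^2$. In the third case, $\sum_i\sigma_i^2=n$ gives

$$\ln\frac1{\det(A^\top A)}=\sum_i\big(\sigma_i^2-1-\ln\sigma_i^2\big).$$

Every term is nonnegative, and a term with $\sigma_i^2<1/7$ exceeds $\ln7-6/7>1$. So the sum would exceed $j$. Each case is a contradiction. ∎

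Natarajan also asked for an explicit tradeoff between sparsity and the norm of the computed solution. The standard device of ridge regularization turns Theorem 2 into one.

**Corollary 2.** *Let $\rho,\tau>0$ and $0\le d<n$ be given, and put $\gamma=\tau\epsilon^2/\rho^2$. Suppose that some solution has $k$ nonzero entries and norm at most $\rho$. Then one run of Charged Greedy finds a vector $x$ with*

$$\|Ax-b\|\le\sqrt{1+\tau}\;\epsilon,\qquad\|x\|\le\sqrt{1+1/\tau}\;\rho,$$

*and with at most $\big(4d+6+8(1+\gamma)/(\sigma_{n-d}^2+\gamma)\big)k$ nonzero entries.*

*Proof.* Append the rows $\sqrt\gamma\,I$ to $A$, append zeros to $b$, and use the tolerance $\sqrt{1+\tau}\,\epsilon$. The new constraint is $f(x)+\gamma\|x\|^2\le(1+\tau)\epsilon^2$. It holds for the given solution, and it implies both norm bounds. After normalization, the squared singular values are $(\sigma_i^2+\gamma)/(1+\gamma)$. Apply Theorem 2. ∎

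## 4. Large singular values

If all columns lie near a subspace of low dimension, most singular values are small, and Theorem 2 says little. For instance, suppose all pairs of distinct columns have inner product $1-\gamma$, with $\gamma>0$ small. Then $\sigma_2^2=\dots=\sigma_n^2=\gamma$. Apart from one large value, however, this spectrum is flat. We now show that large outliers cost only an additive term.

Assume that (3) holds for all $z$. Assume also that we are given a subspace $V\subseteq\mathbb R^m$ of dimension $r$ and a number $\nu\ge\mu$ such that

$$\mathrm{dist}(a_i,V)^2\le\nu\qquad\text{for all } i. \tag{8}$$

Put $M=2r+1$, and define

$$R_T(y)=\nu\|y_{\bar T}\|^2+\frac{4\nu}{M}\|y_{\bar T}\|_1^2,\qquad F(T)=\min_{y\in\mathbb R^n}\big(f(y)+R_T(y)\big).$$

The minimum is attained, because the objective is coercive in $y_{\bar T}$ once the entries in $T$ are eliminated by least squares. Splitting $y_{\bar T}$ into positive and negative parts makes its computation a convex quadratic program. The function $F$ does not increase when $T$ grows.

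The algorithm below may use unselected columns, at the price $R_T$. In each round it selects the column with the largest such coefficient, and charges the accounts as before. It also rounds the minimizer to a sparse candidate, using a procedure Round that is described in Lemma 4. After every $M$ rounds, it selects all columns of the best recent candidate.

```
Algorithm Two-Sided
input: A, b, ε, W, V, ν.
T ← ∅;  q ← 0;
for t = 0, 1, 2, ... do
    y ← a minimizer of f + R_T;
    x_t ← Round(y, T);
    if f(x_t) ≤ ε² then return x_t;
    choose j ∉ T maximizing |y_j|;
    T ← Charge(T) ∪ {j};
    if M divides t + 1 then
        let x minimize f among x_{t−M+1}, ..., x_t;
        T ← T ∪ support(x);
end
```

**Theorem 3.** *Suppose that (3) holds for all $z$, that (8) holds, and that $\nu\ge\mu$. Then Algorithm Two-Sided returns a solution with at most*

$$(8d+600\,\nu/\mu)\,\mathrm{Opt}(\epsilon)+12r$$

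*nonzero entries. It solves at most $n+1$ convex quadratic programs, and uses polynomially many other operations. In particular, it attains the second bound in (2) whenever $d+r<n$ and $\sigma_{n-d}>0$.*

The proof needs two more lemmas. Lemma 4 supplies the rounding, and Lemma 5 establishes (6) for $F$.

The error term in Lemma 4 has the form of Maurey's sampling bound; see Pisier (1981). The proof moves in a null space, as in Beck and Fiala (1981). Bansal (2019) gives a general method for combining these two kinds of rounding.

**Lemma 4.** *Given $y$ and $T$, let $\delta=\|y_{\bar T}\|_1/M$. In polynomially many operations one can compute a vector $x=\mathrm{Round}(y,T)$ with at most $2M$ nonzero entries outside $T$, such that*

$$f(x)\le f(y)+2\nu M\delta^2 .$$

*Proof.* If $\delta=0$, take $x=y$. Otherwise, change the signs of columns so that $y_i\ge0$ for $i\notin T$. This preserves (8).

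For integers $j\ge0$ and $u\in[j\delta,(j+1)\delta]$, let $\phi(u)=(u-j\delta)((j+1)\delta-u)$. Then $0\le\phi(u)\le\delta u$. Put

$$H(x)=f(x)+2\nu\sum_{i\notin T}\phi(x_i).$$

Thus $H(y)\le f(y)+2\nu M\delta^2$. Start from $x=y$, and call an index $i\notin T$ *fractional* if $x_i$ is not an integer multiple of $\delta$.

Suppose there is a set $J$ of $2r+2$ fractional indices. Consider the vectors $v$ supported on $J$ with $\sum_iv_i=0$ and $Av\perp V$. They form a space of dimension at least $r+1$.

Let $\tilde A$ be obtained by projecting the columns of $A$ onto $V^\perp$. On this space, $Av=\tilde Av$. The sum of $\|Av\|^2$ over an orthonormal basis of the space is therefore at most

$$\sum_{i\in J}\mathrm{dist}(a_i,V)^2\le(2r+2)\nu .$$

So some basis vector $v$ has $\|Av\|^2\le2\nu$.

Consider the closed interval of values $s$ for which each $x_i+sv_i$, $i\in J$, stays in the cell $[j\delta,(j+1)\delta]$ containing $x_i$. On this interval, $H(x+sv)$ is a polynomial of degree at most two in $s$, and the coefficient of $s^2$ is $\|Av\|^2-2\nu\le0$. Hence at one endpoint $H$ is no larger than at $s=0$. Move to that endpoint. The number of fractional indices decreases. The entries outside $T$ stay nonnegative, and their sum stays $M\delta$.

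After at most $n$ moves, at most $2r+1=M$ fractional indices remain. Every other nonzero entry outside $T$ is at least $\delta$, so there are at most $M$ of those. Finally, $f(x)\le H(x)\le H(y)$. ∎

**Lemma 5.** *Let $y$ minimize $f+R_T$. Put $\eta=\|y_{\bar T}\|_\infty$, $\delta=\|y_{\bar T}\|_1/M$, and $\lambda=\nu(\eta+4\delta)$. Then*

$$F(T)-f(x^*)\le\sum_{i\in S\setminus T}\Big(2\lambda\xi_i-\frac\mu2\,\omega(T)\,\xi_i^2\Big).$$

*Proof.* Let $c=A^\top(b-Ay)$. The optimality conditions say that $c_i=0$ for $i\in T$, and that

$$c_i=\nu y_i+4\nu\delta s_i\qquad(i\notin T),$$

where $|s_i|\le1$ and $s_iy_i=|y_i|$. Hence $\|c\|_\infty\le\lambda$ and $c^\top y=R_T(y)$. Expanding $f$ about $y$ gives

$$F(T)-f(x^*)=2c^\top x^*-R_T(y)-\|A(x^*-y)\|^2. \tag{9}$$

By the triangle inequality and Lemma 1,

$$\mathrm{dist}(x^*_{\bar T},W_T)\le\mathrm{dist}(x^*-y,W)+\|y_{\bar T}\| .$$

Squaring, and using (3) and $\mu\le\nu$, we obtain

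$$\frac\mu2\,\mathrm{dist}(x^*_{\bar T},W_T)^2\le\|A(x^*-y)\|^2+R_T(y).$$

Insert this in (9), and apply the first part of Lemma 1. ∎

*Proof of Theorem 3.* Let $T_t$ be the set at the start of round $t$. Let $\eta_t,\delta_t,\lambda_t$ be the quantities of Lemma 5 in that round. Put $g_t=F(T_t)-f(x^*)$ and $\omega_t=\omega(T_t)$.

Selecting $j$ removes at least $\nu\eta_t^2$ from the penalty of $y$. Therefore

$$g_t-g_{t+1}\ge\nu\eta_t^2 \tag{10}$$

in every round that does not return. Since $R_{T_t}(y)\ge4\nu M\delta_t^2$, Lemma 4 gives

$$f(x_t)\le F(T_t)-2\nu M\delta_t^2. \tag{11}$$

Every round that does not return enlarges $T$. By (11), the algorithm returns at the latest when $T$ contains all indices. So it returns in some round $t^*\le n$. For $t<t^*$, (11) shows that $F(T_t)>\epsilon^2$, and hence $g_t>0$. Thus Lemma 5 gives (6) in these rounds, with $\alpha=\mu/2$. Let $\Psi<8k/\mu$ be the corresponding function of Lemma 3.

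Let $P$ be the number of positive integers $p$ with $pM<t^*$, so that $t^*\le(P+1)M$. Fix $1\le p\le P$, and put

$$D_p=\Psi(g_{(p-1)M})-\Psi(g_{pM}).$$

The set $T_{pM}$ contains the support of the best candidate from the rounds $(p-1)M\le t<pM$. For each such $t$ we therefore have $F(T_{pM})\le f(x_t)$, and (11) gives

$$g_t-g_{pM}\ge2\nu M\delta_t^2. \tag{12}$$

Apply (7) to (10) and to (12). Since $\Psi(g_t)\le\Psi(g_{(p-1)M})$, we get

$$\omega_t^2\,\nu\eta_t^2\le\lambda_t^2\big(\Psi(g_t)-\Psi(g_{t+1})\big),\qquad
\omega_t^2\,2\nu\delta_t^2\le\lambda_t^2\,\frac{D_p}{M}.$$

By the Cauchy–Schwarz inequality, $\lambda_t^2\le9\nu\,(\nu\eta_t^2+2\nu\delta_t^2)$. Adding the two estimates and dividing by $\lambda_t^2>0$ yields

$$\omega_t^2\le9\nu\Big(\Psi(g_t)-\Psi(g_{t+1})+\frac{D_p}{M}\Big).$$

The sum of $\omega_t^2$ over these $M$ rounds is thus at most $18\nu D_p$. Summing over $p$, we obtain

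$$\sum_{t<PM}\omega_t^2\le144\,k\nu/\mu .$$

By (5) and Lemma 2, it follows that

$$PM\le(144\,\nu/\mu+2d+2)\,k .$$

It remains to count the columns. Before round $t^*$, the choices of $j$ contribute at most $t^*$ indices, and so do the accounts. The best candidates contribute at most $2M\lfloor t^*/M\rfloor\le2t^*$ indices. The returned vector has at most $2M$ further nonzero entries. The total is at most

$$4t^*+2M\le4PM+6M\le(576\,\nu/\mu+8d+8)\,k+12r+6 .$$

Since $k\ge1$ and $\nu\ge\mu$, this is within the stated bound.

For the last assertion, let $W$ be spanned by the last $d$ right singular vectors, and let $V$ be spanned by the first $r$ left singular vectors. Then (3) and (8) hold with $\mu=\sigma_{n-d}^2$ and $\nu=\sigma_{r+1}^2$. We have $\nu\ge\mu$ because $r+1\le n-d$. ∎
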